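\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\gain}{\operatorname{gain}}

\title{Intermediate versus Final Modes in Hierarchical Proper Orthogonal
Decomposition: Sharp Worst-Case Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical approximate proper orthogonal decomposition (HAPOD) compresses
snapshots along a tree, and it can trade fewer intermediate modes for more final
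modes. We determine how good this trade can be, in the worst case over trees and
data. Let each node pass on at most $\ell$ linear combinations of its inputs,
let the root return at most $g$, and let the expected squared error exceed a
given bound on the best rank-$k$ squared error by a factor of at most $1+\eta$,
where $k\le g\le\ell$ and $\ell\ge2k$. If the coefficients depend only on
inner products of the snapshots below the node and on random numbers, the best
$\eta$ on trees of fixed depth $L\ge2$ has order
$(k/\ell)(k/g)^{1/(2-2^{2-L})}$. For $g=\ell$ and $L=2,3,4,\dots$ this means
$k\eta^{-1/2},k\eta^{-3/5},k\eta^{-7/11},\dots$ modes, and $k\eta^{-2/3}$ modes
for unrestricted depth. The schemes attaining these rates are given those inner
products for free. Shared random test vectors remove the influence of the depth:
a simple single-pass method achieves $\eta=O(k^2/(\ell g))$ on every tree once
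$g/k$ exceeds a constant. This is optimal, and the lower bound also holds for
arbitrary messages of $\ell d$ bits when the state dimension $d$ is large.
\end{abstract}

\section{Introduction}

Reduced order models are commonly built from the proper orthogonal decomposition
(POD) of a set of snapshots \cite{sirovich}. When the snapshots are too numerous
to be collected in one place, the hierarchical approximate POD (HAPOD) of Himpe,
Leibner and Rave \cite{hapod} places them at the leaves of a tree. Each node
compresses its input by a small POD and hands the scaled modes to its parent.

Two mode counts govern the cost. The largest number $\ell$ of modes at any node
determines memory and communication, and the number $g$ of modes at the root
determines the size of the reduced model. In \cite[Theorem~3.5]{hapod} they are
balanced by a parameter $\omega$. For a target mean error $\varepsilon^*$ and a
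tree of depth $L$, the root returns at most the number $k$ of modes that a POD
needs for the tolerance $\omega\varepsilon^*$, while the other nodes work with
the tolerance $\sqrt{(1-\omega^2)/(L-1)}\,\varepsilon^*$. The squared error may
thus exceed the tolerance that defines $k$ by the factor $1+\eta=\omega^{-2}$,
and the bound on $\ell$ degenerates as $\eta\to0$. We ask which triples
$(\ell,g,\eta)$ can be achieved if the local PODs are replaced by any other
compression rule.

For $g=k$ the answer is known. Merging truncated singular value decompositions
is analyzed in \cite{liang,iwen}, and Frequent Directions \cite{liberty,fd}
needs $\ell=O(k/\eta)$ on every tree. Woodruff \cite{woodruff} proved a matching
bound of $\Omega(kd/\eta)$ bits for single-pass algorithms that return $k$
vectors in $\R^d$. The protocols of \cite{bwz} remove $\eta$ from the leading
term of the communication, but they use several rounds and revisit the data.
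For a single sweep through an arbitrary tree we know of no guarantee better
than $\ell=O(k/\eta)$, even if $g>k$ is allowed.

The closest lower bound is due to Price and Xun \cite{pricexun}. They show that
mergeable summaries need $\Omega(d^2/R^2)$ bits to find a leading eigenvector
with spectral ratio $R$, by hiding one common vector among independent random
vectors at each of several workers. Our two-level examples are rank-$k$ versions
of theirs, and Theorem~\ref{thm:bits} adapts their information argument. On the
algorithmic side, the sketches $SG$ and $SS^*Z$ of a snapshot matrix $S$ with
Gaussian $G,Z$ are standard \cite{hmt}, and the second is accumulated in one pass
in \cite{yu}. Regularized spectral approximation is used to analyze sketched
power iterations in \cite{chenakkod}. Our analysis differs in that it accounts
for the energy captured by the $g-k$ additional modes.

The main contribution of this work is a lower bound for every randomized scheme
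that, like the HAPOD, sees the snapshots only through their Gramian. It rests on
a nested family of random subspaces, one for each node. Its exponent changes
with the depth, and we prove that it is exact for every depth. We also find the
optimal trade-off without the restriction to Gramians. For $g=\ell$ it improves
the number of modes from $k/\eta$ to $k/\sqrt\eta$. Table~\ref{tab:results}
collects the results.

\begin{table}[h]\centering
\begin{tabular}{lll}
class of schemes & best $\eta$ & modes for $g=\ell$\\\hline
deterministic, Gramian-based & $k/\ell$ & $k\eta^{-1}$\\
randomized, Gramian-based, any depth & $(k/\ell)(k/g)^{1/2}$ & $k\eta^{-2/3}$\\
randomized, Gramian-based, depth $L$ & $(k/\ell)(k/g)^{\kappa_L}$
 & $k\eta^{-1/(1+\kappa_L)}$\\
randomized, unrestricted & $(k/\ell)(k/g)$ & $k\eta^{-1/2}$
\end{tabular}
\caption{Worst-case orders for $k\le g\le\ell$, $\ell\ge2k$, $\eta\le1$ and depth
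at least two, with $\kappa_L=1/(2-2^{2-L})$. All constants are absolute, except
in the upper bound of the third row, where the constant depends on $L$.}
\label{tab:results}
\end{table}

All statements concern the expected squared error in exact arithmetic. The hard
examples have slowly decaying singular values, so they do not conflict with the
efficiency of the HAPOD under rapid decay. The schemes attaining the second and
third rows use the Gramian of all snapshots below a node. They show that the
lower bound is exact for its class and are not proposed for practical use.

Section~\ref{sc:pod} fixes notation and recalls three known results.
Section~\ref{sc:schemes} contains the model, the theorems and their proofs.

\section{Proper Orthogonal Decomposition with Additional Modes}\label{sc:pod}

We write the snapshots as the columns of $S\in\R^{d\times n}$, with singular
values $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros. The spectral and
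Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Loewner order is
$\preceq$, and $P_W$ is the orthogonal projector onto a subspace $W$. Put
\[
 e(S,W):=\|(I-P_W)S\|_F^2,\qquad
 T_k(S):=\min_{\dim W\le k}e(S,W)=\sum_{i>k}\sigma_i^2 .
\]
Let $P_k$ project onto the first $k$ POD modes of $S$, that is, its leading left
singular vectors. Since $P_k$ commutes with $SS^*$,
\begin{equation}\label{eq:lossgain}
 e(S,W)-T_k(S)=
 \underbrace{\|(I-P_W)P_kS\|_F^2}_{=:\loss(W)}
 -\underbrace{\|P_W(I-P_k)S\|_F^2}_{=:\gain(W)} .
\end{equation}
Enlarging $W$ can only decrease the loss and increase the gain. A space with
more than $k$ modes may therefore miss the leading modes and still be accurate.
A lower bound has to exclude this, and an upper bound can exploit it.

We use the following results. The letters $c,C$ denote positive absolute
constants.

\begin{theorem}[{\cite[Theorem~1.2 and Section~3.1]{fd}}]\label{thm:fd}
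Let $\ell>k$, and let Frequent Directions sketches with $\ell$ vectors be merged
along any tree. The first $k$ POD modes of the final sketch span a space $W$
with $e(S,W)\le(1+k/(\ell-k))\,T_k(S)$.
\end{theorem}

\begin{theorem}[\cite{hkz}]\label{thm:hkz}
Let a random vector $\xi\in\R^D$ satisfy
$\E e^{\langle x,\xi\rangle}\le e^{s^2\|x\|^2/2}$ for all $x$. Then for each
$t>0$ we have $\|\xi\|\le s(\sqrt D+\sqrt{2t})$ with probability at least
$1-e^{-t}$.
\end{theorem}

\begin{theorem}[special case of \cite{kl}]\label{thm:kl}
There is an absolute constant $C_0$ such that the following holds. Let $r\ge1$,
let $B$ be symmetric with $\|B\|\le1$ and $\tr B^2\le2r$, and let $Z$ be a
standard Gaussian matrix with $m\ge C_0r$ columns. Then
$\|B(ZZ^*/m-I)B\|\le1/2$ with probability at least $1-e^{-r}$.
\end{theorem}

\section{Hierarchical Schemes}\label{sc:schemes}

We define the schemes in Section~\ref{sc:def} and treat the HAPOD as a special
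case in Section~\ref{sc:special}. The theorems are stated in
Section~\ref{sc:main}, discussed in Section~\ref{sc:consequences}, and proved in
Sections~\ref{sc:lower} and~\ref{sc:upper}. Throughout, $1\le k\le g\le\ell$ and
$\ell\ge2k$.

\begin{table}[h]\centering
\begin{tabular}{ll@{\qquad}ll}
$k$ & rank of the reference POD & $\rho$ & root of the tree\\
$g$ & bound on the final modes & $S_\alpha$ & all snapshots below node $\alpha$\\
$\ell$ & bound on the modes at any node & $\C_\alpha$ & coefficient space at $\alpha$\\
$L$ & bound on the depth & $W_\alpha$ & mode space $S_\alpha\C_\alpha$
\end{tabular}
\caption{Notation.}
\end{table}

\subsection{Definition of Hierarchical Schemes}\label{sc:def}

The columns of $S$ are distributed over the leaves of a rooted tree. As in
\cite{hapod}, leaves have level one, the level of an inner node exceeds the
largest level of its children by one, and the depth is the level of the root.

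\begin{definition}[Scheme]
An $(\ell,g)$-scheme assigns to each node $\alpha$ a subspace $\C_\alpha$ of the
domain of $S_\alpha$ such that
\[
 \dim\C_\alpha\le\ell,\qquad \dim\C_\rho\le g,\qquad
 \C_\alpha\subseteq\bigoplus_{\beta\text{ child of }\alpha}\C_\beta
 \quad\text{for inner nodes }\alpha .
\]
Here $\C_\alpha$ is a measurable function of $S_\alpha$ and of a random seed,
which is shared by all nodes and independent of $S$. The output is
$W:=W_\rho$, where $W_\alpha:=S_\alpha\C_\alpha$. The scheme is
\emph{Gramian-based} if $\C_\alpha$ depends on $S_\alpha$ only through
$S_\alpha^*S_\alpha$, and \emph{deterministic} if it ignores the seed.
\end{definition}

We call the direct sum above the \emph{input space} of $\alpha$. The input space
of a leaf is the whole domain of $S_\alpha$. Thus a node can pass on only linear
combinations of the vectors it receives, but neither computation nor scalar side
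information is charged. A scheme may depend on $k$, $d$, the tree and the
numbers of snapshots at the leaves.

\begin{definition}[Slack]
A scheme has slack $\eta$ if $\E\,e(S,W)\le1+\eta$ for all $S$ with
$T_k(S)\le1$. For $L\in\{2,3,\dots,\infty\}$, let $\eta_L^{\rm all}$ be the
infimum of those $\eta$ for which an $(\ell,g)$-scheme with slack $\eta$ exists
for every tree of depth at most $L$, all leaf sizes and every $d$. Define
$\eta_L^{\rm Gram}$ and $\eta_L^{\rm det}$ likewise for Gramian-based and for
deterministic Gramian-based schemes.
\end{definition}

The condition $T_k(S)\le1$ is a normalization. It says that $k$ modes suffice
for a known tolerance, which in \cite{hapod} is $\sqrt n\,\omega\varepsilon^*$.

\subsection{Special Case: Deterministic Gramian-Based Schemes}\label{sc:special}

When computed by the method of snapshots, the HAPOD is a deterministic
Gramian-based scheme for any choice of local tolerances that respects the mode
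bounds. The same is true of Frequent Directions. In this class, additional final
modes do not help in the worst case.

\begin{proposition}\label{prop:det}
For every $L\ge2$ we have $k/\ell\le\eta_L^{\rm det}\le k/(\ell-k)$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:fd}. For the lower bound, attach $m$ leaves
to the root, each with $\ell+k$ orthogonal snapshots of squared norm
$1/(m\ell)$. This fixes $\C_\beta$ at each leaf $\beta$. Choose $k$ orthonormal
coefficient vectors orthogonal to $\C_\beta$. Let $S_\beta$ map them to $k$
vectors common to all leaves, and let it map their complement to a private space
orthogonal to the data of all other leaves. Then $T_k(S)=1$ and $W$ lies in the
sum of the private spaces. Hence $e(S,W)\ge1+k/\ell-g/(m\ell)$. Let
$m\to\infty$.
\end{proof}

\subsection{Main Theorems}\label{sc:main}

Two questions remain. How much does randomization help, and how much does it
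help to look beyond the Gramian? The first is settled by the exponents
\[
 \kappa_L:=\frac1{2-2^{2-L}},\qquad\text{that is,}\qquad
 \kappa_2=1,\quad\kappa_3=\tfrac23,\quad\kappa_4=\tfrac47,\quad\dots,\quad
 \kappa_\infty=\tfrac12 .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that for all $2\le L\le\infty$,
\[
 \eta_L^{\rm Gram}\ge c\,\frac k\ell\Bigl(\frac kg\Bigr)^{\kappa_L}
 \qquad\text{and}\qquad
 \eta_L^{\rm all}\ge c\,\frac{k^2}{\ell g}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For $2\le L\le\infty$ there is a finite constant $C_L$, depending only on $L$,
such that
\[
 \eta_L^{\rm Gram}\le C_L\,\frac k\ell\Bigl(\frac kg\Bigr)^{\kappa_L}.
\]
\end{theorem}

For the second question we use a scheme that needs no side information.

\begin{definition}[Two-sketch scheme]\label{def:sketch}
Let $Z\in\R^{d\times\lfloor\ell/2\rfloor}$ and
$G\in\R^{n\times\lfloor g/2\rfloor}$ be independent standard Gaussian matrices,
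and let $G_\alpha$ consist of the rows of $G$ that belong to $S_\alpha$. Each
leaf computes $Y_\alpha=S_\alpha S_\alpha^*Z$ and $Y'_\alpha=S_\alpha G_\alpha$.
Each inner node adds up the pairs of its children. The root returns the span of
the first $\lfloor g/2\rfloor$ POD modes of $Y_\rho$ (omitting those with
singular value zero) and the columns of $Y'_\rho$.
\end{definition}

This is an $(\ell,g)$-scheme with $\C_\alpha=\ran[S_\alpha^*Z,G_\alpha]$ for
$\alpha\ne\rho$. It is not Gramian-based.

\begin{theorem}\label{thm:sketch}
There is an absolute constant $C$ such that, for every tree, every $S$ and every
$1\le k\le g/C$, the two-sketch scheme satisfies
\[
 \E\,e(S,W)\le\Bigl(1+C\frac{k^2}{\ell g}\Bigr)T_k(S).
\]
\end{theorem}

For $g<Ck$, Theorem~\ref{thm:fd} gives a bound of the same order. Hence
$\eta_L^{\rm all}$ has order $k^2/(\ell g)$, uniformly in $L\ge2$. This barrier
is not caused by the restriction to linear combinations.

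\begin{theorem}\label{thm:bits}
Let $d$ be sufficiently large in terms of $k,g,\ell$. Suppose that each of
$\lceil4g/k\rceil$ leaves sends $\ell d$ bits, computed arbitrarily from its
snapshots and a shared seed, and that the root computes a space $W$ with
$\dim W\le g$ from these messages and the seed. Then there is an $S$ with
$T_k(S)\le1$ and $\E\,e(S,W)\ge1+k^2/(660\,\ell g)$.
\end{theorem}

\subsection{Algorithmic Consequences}\label{sc:consequences}

\paragraph{Number of modes}
Setting $g=\ell$ and solving for $\ell$ gives the last column of
Table~\ref{tab:results}. As $\omega\to1$, no choice of HAPOD tolerances avoids
order $k/(1-\omega^2)$ modes in the worst case. The optimal order among all
schemes is $k/\sqrt{1-\omega^2}$.

\paragraph{Choice of the tree}
Among Gramian-based schemes, trees of depth two admit the unrestricted optimum,
and each further level raises the worst-case exponent. In the proof of
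Theorem~\ref{thm:lower} all numbers of children are powers of two. A scheme on
the complete binary tree with the same leaves restricts to a scheme on that
tree. So the bound with $\kappa_\infty=1/2$ already holds on a complete binary
tree with $O(g/k)$ leaves.

\paragraph{Choice of the random sketch}
Multiplying the local input from the right by random matrices, or sampling from
it with probabilities computed from inner products, leaves a scheme
Gramian-based. Such modifications cannot beat $k\eta^{-2/3}$ modes on deep
trees. The two-sketch scheme does, because all leaves test their snapshots
against the same random vectors in the state space. It costs $O(nd\ell)$
operations at the leaves, additions at the inner nodes, and one POD of at most
$\ell/2$ vectors.

\subsection{Proofs of the Lower Bounds}\label{sc:lower}

The idea for Theorem~\ref{thm:lower} is as follows. Each leaf holds about
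$M\ell$ orthonormal snapshots. A node of level $j$ has $m_j$ children, and the
$n_j$ leaves below it share a subspace whose dimension exceeds the number
$m_j\ell$ of vectors it receives. The subspace shared at the next level is a
random part of this one, so the node cannot tell which directions matter. We
show that its modes have only a fraction of about $m_j/M$ of their squared norm
in the shared subspace, where the eigenvalues are $n_j$. They therefore yield
little gain as long as $n_jm_j\lesssim M$. The resulting recursion
$n_j^2\approx Mn_{j-1}$ produces the exponents.

\paragraph{Parameters}
Let $M=2^a$ be the least power of two with $M^{1/\kappa_L}\ge2^{13}g/k$. Then
\begin{equation}\label{eq:M}
 2^7\le M\le2^{14}(g/k)^{\kappa_L}\le2^{14}\ell .
\end{equation}
Let $J\ge1$ be the largest integer with $J\le L-1$ and $2^J\le a$. Put $y_1:=a$,
$n_1:=1$, and for $2\le j\le J$,
\[
 y_j:=\lceil y_{j-1}/2\rceil+2(J-j),\qquad n_j:=2^{a-y_j},\qquad
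 m_j:=n_j/n_{j-1}.
\]
With $N:=Mn_J\le M^2$ we have
\begin{equation}\label{eq:param}
 m_j\ge2,\qquad n_jm_j\le16^{-(J-j)}M,\qquad N\ge16\,g/k .
\end{equation}
Indeed, write $i=J-j$. From $y_{j-1}\ge a2^{2-j}\ge2^{i+2}$ we get
$y_{j-1}-y_j\ge2^{i+1}-2i\ge1$. The second claim follows from
$2y_j-y_{j-1}\ge4i$. For the third,
\[
 y_J\le a2^{1-J}+\sum_{i\ge0}2^{-i}(2i+\tfrac12)=a2^{1-J}+5\le a2^{2-L}+9,
\]
because either $J=L-1$ or $a<2^{J+1}$. Hence $N\ge2^{-9}M^{1/\kappa_L}$.

Next, put $D_1:=D:=2^{27}M\ell$, $D_{J+1}:=k$, and for $2\le j\le J$,
\[
 \delta_j:=2^{-(J-j)-6},\qquad D_j:=\delta_jD/n_j .
\]
By \eqref{eq:param}, the $D_j$ are nonincreasing integers, and
\begin{equation}\label{eq:D}
 \sum_{j=2}^J\delta_j\le\frac1{32},\qquad
 D_j\ge8\,\delta_j^{-3}m_j\ell\quad(2\le j\le J).
\end{equation}

\begin{definition}[Nested random snapshots]\label{def:hard}
Take the tree of depth $J+1$ whose root has $M$ children of level $J$, and whose
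nodes of level $j$, $2\le j\le J$, have $m_j$ children of level $j-1$. It has $N$
leaves. Fix an isometry $Q_\rho:\R^k\to\R^d$ and, for each node $\beta$ of level
$j\le J$, an isometry $R_\beta:\R^{D_j-D_{j+1}}\to\R^d$, where $d$ is so large
that all their ranges can be chosen mutually orthogonal. For each such $\beta$
draw an independent Haar orthogonal matrix $[O_\beta,O'_\beta]$ of order $D_j$,
where $O_\beta$ has $D_{j+1}$ columns. If $\alpha$ is the parent of $\beta$, set
\[
 Q_\beta:=Q_\alpha O_\beta^*+R_\beta(O'_\beta)^* .
\]
The snapshots at a leaf $\beta$ are $S_\beta:=Q_\beta$.
\end{definition}

Each $Q_\beta$ is an isometry with $Q_\beta O_\beta=Q_\alpha$ and
$Q_\beta Q_\beta^*=Q_\alpha Q_\alpha^*+R_\beta R_\beta^*$. Let $\Pi_j$ be the sum
of $R_\beta R_\beta^*$ over the nodes of level $j$. Then
\begin{equation}\label{eq:spectrum}
 SS^*=NQ_\rho Q_\rho^*+\sum_{j=1}^Jn_j\Pi_j,\qquad T_k(S)=N(D-k).
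\end{equation}
As $T_k(S)$ is not random, normalizing it to one is a fixed rescaling, which we
suppress.

Let $w=\sum_\beta w_\beta$, where $w_\beta\in\ran S_\beta$ and the $\beta$ are
distinct nodes of level $j\le J$ with parents $\alpha(\beta)$. The vector
$(\Pi_1+\dots+\Pi_j)w_\beta=(I-Q_{\alpha(\beta)}Q_{\alpha(\beta)}^*)w_\beta$ lies
in the sum of the ranges of the $R_\gamma$ in the subtree rooted at $\beta$, so
these vectors are mutually orthogonal. Also
$\Pi_jw_\beta=R_\beta R_\beta^*w_\beta$ and $\ran R_\beta\subseteq\ran Q_\beta$.
Therefore
\begin{equation}\label{eq:orth}
 \|w\|^2\ge\sum_\beta\bigl(\|w_\beta\|^2-\|Q_{\alpha(\beta)}^*w_\beta\|^2\bigr),
 \qquad \|\Pi_jw\|^2\le\sum_\beta\|Q_\beta^*w_\beta\|^2 .
\end{equation}

Now fix a Gramian-based scheme and its seed. Choose an orthonormal basis
$\Phi_\alpha=S_\alpha X_\alpha$ of $W_\alpha$, with $X_\alpha$ a function of
$S_\alpha^*S_\alpha$, and put $B_\alpha:=Q_\alpha^*\Phi_\alpha$. The matrix
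$S_\alpha$ is the isometry $[Q_\alpha,(R_\gamma)_\gamma]$ times a function of the
Haar matrices at the nodes $\gamma$, where $\gamma$ ranges over the nodes
strictly below $\alpha$. Hence $S_\alpha^*S_\alpha$, $Q_\alpha^*S_\alpha$ and
$B_\alpha$ depend only on the Haar matrices \emph{strictly below} $\alpha$.

\begin{lemma}\label{lem:overlap}
With probability at least $1-1/(2M)$, every node $\alpha$ of level $j\le J$
satisfies $\|B_\alpha\|^2\le2D_j/D$.
\end{lemma}

\begin{proof}
Put $q_1:=1$ and $q_j:=e^{6\delta_j}q_{j-1}D_j/D_{j-1}$. By \eqref{eq:D} we have
$q_j\le2D_j/D$, and so $q_j\le\delta_j$ for $j\ge2$. Call a node of level $j$
good if $\|B_\alpha\|^2\le q_j$. Leaves are good.

Let $\alpha$ have level $j$ with $2\le j\le J$, and write $\delta=\delta_j$.
Condition on the Haar matrices strictly below its children $\beta$, and assume
that the children are good. Consider
\[
 K:=Q_\alpha^*[\Phi_\beta]_\beta=[O_\beta^*B_\beta]_\beta ,
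\]
which has $D_j$ rows and at most $m_j\ell$ columns. Fix a unit vector
$z=(z_\beta)_\beta$ and a vector $x$. Then
$\langle x,Kz\rangle=\sum_\beta\langle O_\beta x,B_\beta z_\beta\rangle$, and the
$O_\beta x$ are independent and uniform on the sphere of radius $\|x\|$ in
$\R^{D_{j-1}}$. The even moments of a coordinate on the unit sphere are at most
those of a centered Gaussian with variance $1/D_{j-1}$. Thus $Kz$ satisfies the
assumption of Theorem~\ref{thm:hkz} with $s^2=q_{j-1}/D_{j-1}$.

Apply that theorem with $t=\delta^2D_j/2\ge4m_j\ell/\delta$ to each point of a
$\delta$-net of the unit sphere with at most
$(3/\delta)^{m_j\ell}\le e^{3m_j\ell/\delta}$ points. Except with probability
$e^{-m_j\ell/\delta}\le e^{-64\ell}$, this gives
\[
 \|K\|^2\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2q_{j-1}\frac{D_j}{D_{j-1}}
 \le(1-\delta)q_j\le\delta .
\]
Each $w\in W_\alpha$ has the form $\sum_\beta\Phi_\beta z_\beta$ for some $z$. By
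\eqref{eq:orth}, $\|w\|^2\ge(1-\delta)\|z\|^2$. Hence
$\|Q_\alpha^*w\|^2=\|Kz\|^2\le q_j\|w\|^2$, and $\alpha$ is good.

There are at most $N\le M^2$ nodes on the levels $2,\dots,J$, and
$e^{-64\ell}\le1/(2M^3)$ by \eqref{eq:M}. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:root}
We always have $\|P_WQ_\rho\|_F^2\le2\sum_\beta\|O_\beta^*B_\beta\|_F^2$, where
the sum runs over the children of $\rho$.
\end{lemma}

\begin{proof}
Recall that $O_\beta^*B_\beta=Q_\rho^*\Phi_\beta$. Rotate each basis $\Phi_\beta$
so that the columns of $Q_\rho^*\Phi_\beta$ are orthogonal. Collect in $\Xi$ the
basis vectors $\varphi$ of all children with $\|Q_\rho^*\varphi\|^2\le1/2$. By
\eqref{eq:orth}, $\Xi^*\Xi\succeq I/2$. Hence $P_{\ran\Xi}\preceq2\,\Xi\Xi^*$ and
$\|P_{\ran\Xi}Q_\rho\|_F^2\le2\|Q_\rho^*\Xi\|_F^2$. Adjoining one of the remaining
basis vectors $\varphi$ to the space increases the left side by at most
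$1\le2\|Q_\rho^*\varphi\|^2$. After all of them are adjoined, the space contains
$W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal E$ be the event in Lemma~\ref{lem:overlap}. For a child $\beta$ of
the root, $O_\beta$ is independent of $(B_\beta,1_{\mathcal E})$, and
$\E\,O_\beta O_\beta^*=(k/D_J)I$. On $\mathcal E$ we have
$\|B_\beta\|_F^2\le2\ell D_J/D$. Lemma~\ref{lem:root} yields
\[
 \E\|P_WQ_\rho\|_F^2\le\frac{4Mk\ell}D+\frac k{2M}\le\frac k4 ,
\]
so $\E\loss(W)\ge3Nk/4$ by \eqref{eq:spectrum}.

To bound the gain, let $w\in W$ and $2\le j\le J$. Write $w=\sum w_\beta$ with
$w_\beta\in W_\beta$, summing over the nodes of level $j$. On $\mathcal E$,
\[
 \|Q_{\alpha(\beta)}^*w_\beta\|^2\le\|Q_\beta^*w_\beta\|^2
 \le(2\delta_j/n_j)\|w_\beta\|^2\le\tfrac12\|w_\beta\|^2 .
\]
Both parts of \eqref{eq:orth} together give
$n_j\|\Pi_jw\|^2\le4\delta_j\|w\|^2$. Since $n_1=1$, the sum
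$\sum_{j=1}^Jn_j\|\Pi_jw\|^2$ is at most $2\|w\|^2$ on $\mathcal E$. It is always
at most $M\|w\|^2$. Summing over an orthonormal basis of $W$ gives
$\E\gain(W)\le3g$. By \eqref{eq:lossgain}, \eqref{eq:M} and \eqref{eq:param},
\[
 \frac{\E\,e(S,W)}{T_k(S)}-1\ge\frac{3Nk/4-3g}{ND}\ge\frac k{2D}
 \ge2^{-42}\,\frac k\ell\Bigl(\frac kg\Bigr)^{\kappa_L}.
\]
This holds for every seed. By Fubini's theorem it holds for some fixed $S$ with
the expectation taken over the seed, which proves the first claim.

For a general scheme take $L=2$, so that $J=1$, and rotate the whole
construction by an independent Haar orthogonal matrix of order $d$. Given
$[O_\beta,O'_\beta]$, the matrix $S_\beta$ at a leaf is now a uniformly
distributed isometry, so it is independent of $O_\beta$. The same holds for
$B_\beta$, which is an orthonormal basis of $\C_\beta$. For $J=1$ the event
$\mathcal E$ is certain, and the argument above uses no other independence.
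This proves the second claim for $L=2$, and hence for all $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Put $m:=\lceil4g/k\rceil$, $b:=\lceil32m\ell/k\rceil\le165\,g\ell/k^2$ and
$n:=mkb$. Assume $d\ge n^2$, which implies $d\ge16g$. Draw $X=(x_1,\dots,x_k)$
with independent columns uniform on $\{\pm d^{-1/2}\}^d$. Give each leaf $k$
groups of $b$ further independent vectors of this kind. In group $i$, overwrite
the vector at an independent, uniformly random position by $x_i$. Then
$\|S\|_F^2=n$ and $T_k(S)\le n-mk$. We suppress the fixed rescaling by
$(n-mk)^{-1/2}$ and fix the seed.

Let $\pi_\beta$ be the positions and $\mu_\beta$ the message of leaf $\beta$, and
let $I$ denote mutual information in nats. The columns of $S_\beta$ are
independent, and $S_\beta$ is independent of $\pi_\beta$. The $b$ simultaneous
cyclic shifts of any tuple of positions partition these columns into $b$
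independent blocks. The mutual informations of the blocks with $\mu_\beta$ sum
to at most $I(S_\beta;\mu_\beta)\le\ell d$. Averaging gives
$I(X;\mu_\beta\mid\pi_\beta)\le\ell d/b$. The messages are independent given $X$
and all positions, and $X$ is independent of the positions. Therefore
\[
 I(X;W)\le\sum_\beta I(X;\mu_\beta\mid\pi_\beta)\le m\ell d/b\le kd/32 .
\]
For a fixed projector $P$ of rank at most $g$ and a standard Gaussian vector $z$,
\[
 \E\,e^{d\|Px_i\|^2/4}=\E\,e^{\sqrt{d/2}\,\langle x_i,Pz\rangle}
 \le\E\,e^{\|Pz\|^2/4}\le2^{g/2}.
\]
The Donsker--Varadhan inequality, applied to the joint law of $(X,W)$ and the
product of its marginals, now gives
\[
 \E\sum_{i=1}^k\|P_Wx_i\|^2\le\frac4d\Bigl(\frac{kd}{32}+\frac{kg}2\Bigr)
 \le\frac k4 .
\]
The columns that were not overwritten form a matrix $S'$ with
$\E\|(S')^*S'-I\|_F^2\le n^2/d\le1$, so $\E\|S'\|^2\le2$. Thus
$\E\|P_WS\|_F^2\le mk/4+2g\le3mk/4$, and
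\[
 \frac{\E\,e(S,W)}{n-mk}\ge1+\frac{mk}{4(n-mk)}\ge1+\frac1{4b}.
\]
Fubini's theorem again provides a fixed $S$.
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{sc:upper}

For Theorem~\ref{thm:upper} we combine two kinds of compression. Subtrees with a
small tail use a Gaussian sketch, which causes variance. The other nodes
truncate, which causes bias. We show that a large bias always provides
additional modes whose gain pays for it.

The first lemma is a variant of the unbiased low-rank estimators that treat a
dominant subspace exactly and sample the remainder, see
\cite[Section~16.6]{epperly}. Its proof uses the Gaussian calculus of
\cite[Section~10]{hmt}.

\begin{lemma}\label{lem:gauss}
Let $X\in\R^{d\times n}$, $r\ge4k$, and let $G\in\R^{n\times r}$ be standard
Gaussian. There is a matrix $H$, depending only on $X^*X$ and $G$, with
$\ran H\subseteq\ran G$ and
\[
 \E\,XH=X,\qquad \E\|X(H-I)x\|^2\le\frac4r\,T_k(X)\|x\|^2\quad(x\in\R^n).
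\]
\end{lemma}

\begin{proof}
For $n\le k$ take $H=GG^+$, which is $I$ almost surely. Otherwise let $V_1$ hold
the first $k$ right singular vectors of $X$ and $V_2$ the others. Put
$G_i=V_i^*G$ and $x_i=V_i^*x$. Let $N_0$ be an orthonormal basis of $\ker G_1$,
let $\Omega:=G_2N_0$, and define
\[
 H:=G\bigl(G_1^+V_1^*+(r-k)^{-1}N_0\Omega^*V_2^*\bigr).
\]
Then $V_1^*(H-I)=0$ and
\[
 V_2^*(H-I)x=G_2G_1^+x_1+\bigl((r-k)^{-1}\Omega\Omega^*-I\bigr)x_2 .
\]
Given $G_1$, the two summands are independent and centered, and $\Omega$ is
standard Gaussian. Multiply them by $XV_2$. Since
$\E(G_1G_1^*)^{-1}=I/(r-k-1)$, their second moments become
\[
 \frac{T_k(X)\|x_1\|^2}{r-k-1}\qquad\text{and}\qquad
 \frac{T_k(X)\|x_2\|^2+\|XV_2x_2\|^2}{r-k}\le\frac{2T_k(X)\|x_2\|^2}{r-k}.
\]
The claim follows from $r\ge4k$.
\end{proof}

The second lemma shows that repeated truncation need not accumulate spectral
error. The inertia argument is the one behind Schur-type low-rank approximants
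\cite{veen}.

\begin{lemma}\label{lem:schur}
Let $\Pi$ be an orthogonal projector with $\|X(I-\Pi)\|^2\le\theta$, and let
$\sigma_{r+1}(X)^2\le\theta$. Then there is an orthogonal projector
$\Pi'\preceq\Pi$ of rank at most $r$ with $\|X(I-\Pi')\|^2\le\theta$.
\end{lemma}

\begin{proof}
Let $\theta'>\theta$, $\Delta:=\theta'I-X(I-\Pi)X^*\succ0$ and
$K:=\Delta^{-1/2}X\Pi$. Then $KK^*-I=\Delta^{-1/2}(XX^*-\theta'I)\Delta^{-1/2}$
has at most $r$ positive eigenvalues. Let $\Pi'\preceq\Pi$ project onto the right
singular vectors of $K$ with singular value greater than one. Then
$X(\Pi-\Pi')X^*\preceq\Delta$, that is, $\|X(I-\Pi')\|^2\le\theta'$. Let
$\theta'\downarrow\theta$ and pass to a convergent subsequence of projectors.
\end{proof}

The conditions on $\Pi'$ are semialgebraic and involve $X$ only through $X^*X$.
So $\Pi'$ can be chosen as a measurable function of $X^*X$, $\Pi$ and $\theta$.

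\paragraph{Surrogates}
Fix $r\ge4k$ and a standard Gaussian $G\in\R^{n\times r}$ with row blocks
$G_\alpha$. Every node other than the root includes $\ran G_\alpha$ in
$\C_\alpha$. Put
\[
 \tau_\alpha:=\sigma_{r+1}(S_\alpha)^2,\qquad t_\alpha:=\frac4r\,T_k(S_\alpha).
\]
An antichain is a set of nodes none of which lies below another. For an
antichain in the subtree of $\alpha$ we have $\sum_\beta t_\beta\le t_\alpha$, as
one sees by using the best space for $S_\alpha$ at each $\beta$. Also
$t_\rho\le4/r$.

\begin{definition}
A $(\theta,\nu)$-surrogate at $\alpha$ is a random matrix $F=S_\alpha H$, with
$\ran H$ contained in the input space of $\alpha$, such that
\[
 \|\E F-S_\alpha\|^2\le\theta,\qquad
 \E\|(F-\E F)x\|^2\le\nu\|x\|^2\quad\text{for all }x .
\]
\end{definition}

A leaf has a $(0,0)$-surrogate, and every node has a $(0,t_\alpha)$-surrogate by
Lemma~\ref{lem:gauss}. We construct a third kind from a threshold $\nu>0$. Call
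$\alpha$ \emph{$\nu$-heavy} if $t_\alpha>\nu$. Let $\theta_\alpha(\nu)$ be the
maximum of $\sum_\beta\tau_\beta$ over all antichains, possibly empty, of
$\nu$-heavy nodes strictly below $\alpha$.

\begin{lemma}\label{lem:threshold}
By passing on at most $r$ further vectors per node, a Gramian-based scheme can
provide a $(\theta_\alpha(\nu),\nu)$-surrogate at every node $\alpha$.
\end{lemma}

\begin{proof}
We define by induction a nonrandom orthogonal projector $\Pi_\alpha$ and a matrix
$H_\alpha$ of rank at most $r$, depending only on $S_\alpha^*S_\alpha$ and
$G_\alpha$, with
\begin{equation}\label{eq:invariant}
 \E\,S_\alpha H_\alpha=S_\alpha\Pi_\alpha,\qquad
 \E\|S_\alpha(H_\alpha-\Pi_\alpha)x\|^2\le\nu\|x\|^2 .
\end{equation}
Moreover, $\|S_\alpha(I-\Pi_\alpha)\|^2$ will be at most
$\max(\theta_\alpha(\nu),\tau_\alpha)$ if $\alpha$ is heavy, and zero otherwise.
The node passes on $\ran H_\alpha$.

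Put $\Pi^{\rm in}:=\diag(\Pi_\beta)$ and $H^{\rm in}:=\diag(H_\beta)$, taken over
the children of $\alpha$. At a leaf put $\Pi^{\rm in}=H^{\rm in}=I$. The $G_\beta$
are independent, so this pair satisfies \eqref{eq:invariant}. Also
\[
 \|S_\alpha(I-\Pi^{\rm in})\|^2
 \le\sum_{\beta\text{ heavy child}}\max(\theta_\beta(\nu),\tau_\beta)
 =\theta_\alpha(\nu).
\]
Hence $S_\alpha H^{\rm in}$ is the required surrogate. If $\alpha$ is not heavy,
take $\Pi_\alpha=I$ and $H_\alpha$ from Lemma~\ref{lem:gauss}. If it is heavy, take
$\Pi_\alpha\preceq\Pi^{\rm in}$ from Lemma~\ref{lem:schur} with
$\theta=\max(\theta_\alpha(\nu),\tau_\alpha)$, and put
$H_\alpha:=H^{\rm in}\Pi_\alpha$. Then
$H_\alpha-\Pi_\alpha=(H^{\rm in}-\Pi^{\rm in})\Pi_\alpha$, which gives
\eqref{eq:invariant}. In both cases $\ran H_\alpha$ lies in the input space.
\end{proof}

\paragraph{The scheme}
We run Lemma~\ref{lem:threshold} for $s$ thresholds, to be chosen below. To each
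$(\theta,\nu)$-surrogate at $\alpha$ of the three kinds we assign the \emph{value}
$\tau_\alpha^2/(\tau_\alpha+\nu)$ if $\tau_\alpha>4\theta$, and zero otherwise.
Values do not depend on $G$. Let $\chi$ be the largest value in the tree. Then
each of these surrogates yields the bound
\begin{equation}\label{eq:tau}
 \tau_\alpha\le\max\bigl(4\theta,\,2\chi,\,\sqrt{2\chi\nu}\bigr).
\end{equation}
The \emph{reserve} of a surrogate $S_\alpha H$ is $\ran(HV_\alpha)$, where
$V_\alpha$ holds the first $r$ right singular vectors of $S_\alpha$. Each node also
passes on the reserve of the surrogate with the largest positive value in its
subtree, if there is one, with ties broken by a fixed order. This reserve is its
own or comes from a child. The root uses the Gramian to select a subspace of its
input space that has dimension at most $g$ and minimizes the error. With
$r:=\lfloor\ell/(s+2)\rfloor$ we obtain a Gramian-based $(\ell,g)$-scheme.

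\begin{lemma}\label{lem:balance}
Let $r\ge4k$ and $p:=\lfloor g/(s+2)\rfloor-k\ge1$. For each threshold $\nu$ in
use,
\[
 \E\,e(S,W)-T_k(S)\le k\bigl(\theta_\rho(\nu)+\nu\bigr)-p\chi/9 .
\]
\end{lemma}

\begin{proof}
Let $F$ be the $(\theta_\rho(\nu),\nu)$-surrogate at the root, and let
$v_1,\dots,v_k$ be the leading right singular vectors of $S$. The span $W_0$ of
the $Fv_i$ satisfies
$\E\loss(W_0)\le\sum_i\E\|(F-S)v_i\|^2\le k(\theta_\rho(\nu)+\nu)$. This suffices
if $\chi=0$.

Otherwise let $\chi$ be attained by the $(\theta',\nu')$-surrogate $F'$ at
$\alpha$ whose reserve is kept, and write $\tau=\tau_\alpha>4\theta'$. Since
$p\le r-k$, there is a nonrandom matrix $Q$ with $p$ orthonormal columns in the
span of the first $r$ POD modes of $S_\alpha$ such that $P_kQ=0$. Put
$X:=S_\alpha^+Q$, so that $S_\alpha X=Q$ and $\|X\|^2\le1/\tau$. Let $K:=F'X$ and
$W_1:=\ran K$. The reserve makes $W_1$ available at the root, and
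\[
 \gain(W_1)\ge\|P_{W_1}(I-P_k)S_\alpha\|_F^2\ge\tau\|P_{W_1}Q\|_F^2 .
\]
We have $\|\E K-Q\|\le1/2$. Hence $\E\langle Q,K\rangle\ge p/2$ and
$\E\|K\|_F^2\le p(9/4+\nu'/\tau)$. As
$\langle Q,K\rangle=\langle P_{W_1}Q,K\rangle$, the Cauchy--Schwarz inequality
gives
\[
 \E\gain(W_1)\ge\tau\,\frac{(\E\langle Q,K\rangle)^2}{\E\|K\|_F^2}
 \ge\frac{p\tau^2}{9\tau+4\nu'}\ge\frac{p\chi}9 .
\]
The root does at least as well as $W_0+W_1$, whose dimension is at most
$k+p\le g$. Now apply \eqref{eq:lossgain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $g/k$ is bounded by a constant depending on $L$, then Theorem~\ref{thm:fd}
suffices. We may therefore assume that $r\ge4k$, that $p\ge g/(2s+4)$, and that
the number $h$ defined below is at least one.

\emph{Finite $L$.} Take $s=L-1$ and
\[
 h:=\frac p{9\cdot4^{L-2}k},\qquad M:=h^{\kappa_L},\qquad u:=\frac4{rMh},\qquad
 \nu_j:=uM^{2-2^{1-j}}\quad(1\le j\le s).
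\]
The thresholds $\nu_j$ are nondecreasing, and they satisfy $\nu_1=uM$,
$\sqrt{u\nu_j}=\nu_{j+1}/M$ and $\nu_{L-1}=uh$. Put $\Gamma:=\max(1,\chi/u)$. We
claim that for $1\le j\le L-1$,
\begin{equation}\label{eq:claim}
 \tau_\alpha\le4^{j-1}\Gamma t_\alpha/M
 \quad\text{for every $\nu_j$-heavy node $\alpha$ of level at most $j$.}
\end{equation}
For $j=1$ the node is a leaf, whose $(0,0)$-surrogate has value $\tau_\alpha$.
So $\tau_\alpha\le\chi\le\Gamma\nu_1/M\le\Gamma t_\alpha/M$. Now let $\alpha$ be
$\nu_{j+1}$-heavy and of level at most $j+1$. Summing \eqref{eq:claim} over an
antichain gives $\theta_\alpha(\nu_j)\le4^{j-1}\Gamma t_\alpha/M$. Both $2\chi$ and
$\sqrt{2\chi\nu_j}$ are at most $2\Gamma\nu_{j+1}/M\le2\Gamma t_\alpha/M$. Thus
\eqref{eq:tau}, applied to the threshold $\nu_j$, proves \eqref{eq:claim} for
$j+1$.

Summing \eqref{eq:claim} for $j=L-1$ and using $t_\rho\le4/r=uMh$, we obtain
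\[
 \theta_\rho(\nu_{L-1})\le4^{L-2}\Gamma uh\le4^{L-2}(\chi+u)h .
\]
By the choice of $h$, the terms with $\chi$ in Lemma~\ref{lem:balance} cancel.
What remains is
\[
 (4^{L-2}+1)\,kuh=(4^{L-2}+1)\frac{4k}{rh^{\kappa_L}}
 \le C_L\frac k\ell\Bigl(\frac kg\Bigr)^{\kappa_L}.
\]

\emph{$L=\infty$.} Take $s=1$, $h:=p/(27k)$ and $\nu:=4/(r\sqrt h)$. An antichain
of $\nu$-heavy nodes has $\sum t_\beta\le4/r=\nu\sqrt h$, so it has at most
$\sqrt h$ members. The $(0,t_\beta)$-surrogates and \eqref{eq:tau} give
$\tau_\beta\le2\chi+\sqrt{2\chi t_\beta}$. By the Cauchy--Schwarz inequality,
\[
 \theta_\rho(\nu)\le2\chi\sqrt h+\sqrt{2\chi h\nu}\le3\chi h+\nu .
\]
The terms with $\chi$ in Lemma~\ref{lem:balance} cancel again, and what remains
is $2k\nu\le C(k/\ell)(k/g)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Write $A=SS^*$, $\lambda_i=\sigma_i^2$, $T=T_k(S)$, $m=\lfloor\ell/2\rfloor$,
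$q=\lfloor g/2\rfloor$ and $r=\lfloor m/C_0\rfloor$. For large enough $C$ we have
$q\ge9k$ and $r\ge2k$. On any tree, $Y_\rho=AZ$ and $Y'_\rho=SG$. Thus
$W=W_0+W_1$, where $W_0$ is spanned by the selected POD modes of $AZ$ and
$W_1=\ran SG$. Lemma~\ref{lem:gauss}, applied to the first $k$ right singular
vectors of $S$, gives
\begin{equation}\label{eq:fallback}
 \E\loss(W_1)\le4kT/q\le T .
\end{equation}
This settles the case $T=0$. Let $T>0$ and put
$\zeta:=(r^{-1}\sum_{i>r}\lambda_i^2)^{1/2}$.

\emph{The first sketch.} Let $B:=A(A^2+\zeta^2I)^{-1/2}$, taken as zero on
$\ker A$. Then $\|B\|\le1$ and $\tr B^2\le2r$. Put
$\widehat A:=(AZZ^*A/m)^{1/2}$. By Theorem~\ref{thm:kl} there is an event
$\mathcal E$ of probability at least $1-e^{-r}$, depending only on $Z$, on which
\[
 \pm(\widehat A^2-A^2)\preceq\tfrac12(A^2+\zeta^2I).
\]
There $\widehat A^2\preceq(2A+\zeta I)^2$ and $A^2\preceq(2\widehat A+\zeta I)^2$.
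The square root is operator monotone, so
\[
 \widehat A\preceq2A+\zeta I,\qquad A\preceq2\widehat A+\zeta I .
\]
Let $\mu:=\sigma_{q+1}(\widehat A)$. Unit vectors $w\perp W_0$ satisfy
$w^*Aw\le2\mu+\zeta$. Since $P_kA\preceq A$ has rank at most $k$, we get
$\loss(W_0)\le k(2\mu+\zeta)$. If $\mu>\zeta$, then $W_0\cap\ker P_k$ has dimension
at least $q-k\ge8k$, and its unit vectors satisfy $w^*Aw\ge(\mu-\zeta)/2$. So in
every case $\gain(W_0)\ge4k(\mu-\zeta)$. Using
$\gain(W)\ge\frac12\gain(W_0)+\frac12\gain(W_1)$ in \eqref{eq:lossgain}, we find
\begin{equation}\label{eq:first}
 e(S,W)-T\le3k\zeta-\tfrac12\gain(W_1)\qquad\text{on }\mathcal E .
\end{equation}

\emph{The second sketch.} Let $V_1$ hold the first $k$ right singular vectors of
$S$, and let $(I-P_k)S=U_2\Sigma_2V_2^*$ be the rest of the thin singular value
decomposition. Multiplying $SG$ by an orthonormal basis of $\ker(V_1^*G)$ shows
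that $W_1$ contains the range of $U_2\Sigma_2\Omega$, where $\Omega$ is standard
Gaussian with $p:=q-k$ columns. Let $\Lambda$ be $\Sigma_2^2$ with the entries
$\lambda_{k+1},\dots,\lambda_r$ replaced by zero, and put
$K:=U_2\Sigma_2\Omega\Omega^*\Lambda/p$. Then $\ran K\subseteq W_1$ and
$\E\langle U_2\Sigma_2,K\rangle=r\zeta^2$. Since $\lambda_{r+1}\le2T/r$,
\[
 \E\|K\|_F^2=\Bigl(1+\frac1p\Bigr)\sum_{i>r}\lambda_i^3+\frac{Tr\zeta^2}p
 \le r\zeta^2T\Bigl(\frac4r+\frac1p\Bigr).
\]
The Cauchy--Schwarz inequality, together with $r\ge c\ell\ge cg$ and $p\ge cg$,
gives an absolute constant $c_1>0$ with
\[
 \E\gain(W_1)=\E\|P_{W_1}U_2\Sigma_2\|_F^2\ge\frac{r\zeta^2}{T(4/r+1/p)}
 \ge\frac{2c_1\ell g\,\zeta^2}T .
\]

\emph{Combination.} The space $W_1$ is independent of $\mathcal E$. We use
\eqref{eq:first} on $\mathcal E$ and \eqref{eq:fallback} on its complement:
\[
 \E\,e(S,W)-T\le\max_{x\ge0}\Bigl(3kx-\frac{c_1\ell g\,x^2}T\Bigr)+e^{-r}T
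 =\Bigl(\frac{9k^2}{4c_1\ell g}+e^{-r}\Bigr)T .
\]
Finally, $e^{-r}\le r^{-2}\le C/(\ell g)$.
\end{proof}

\section{Conclusion}

We have determined the worst-case trade-off between intermediate modes, final
modes and accuracy for three classes of hierarchical schemes. Deterministic
Gramian-based schemes, including the HAPOD, need order $k/\eta$ intermediate
modes however many final modes they return. Randomization lowers the exponent to
a value between $1/2$ and $2/3$ that is fixed by the depth of the tree. Shared
random test vectors achieve the optimal exponent $1/2$ on every tree.

Two questions are left open. We do not know whether the rates of
Theorem~\ref{thm:upper} can be reached when a node may form inner products only
among the vectors it receives. Also, our lower bounds are worst cases over trees,
and they do not determine the trade-off on a prescribed tree such as that of the
incremental HAPOD.

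\end{document}
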